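\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]{\begin{trivlist}\item[\hspace{\labelsep}{\bf Theorem \ref{#1}.}]\em}{\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ID}{\mathrm{ID}}

\newcommand{\ThmCongest}{In the CONGEST model, an MIS of a connected graph of diameter $D$ can be computed deterministically in $O(D\log^2 n)$ rounds.}
\newcommand{\ThmBroadcast}{In the broadcast congested clique, an MIS can be computed deterministically in $O(\log\Delta\log n)$ rounds.}
\newcommand{\ThmClique}{In the congested clique, an MIS can be computed deterministically in $O(\log\Delta)$ rounds. If $\Delta=O(\sqrt n)$, so can a $(\Delta+1)$-coloring.}

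\title{A Short Derandomization of Distributed MIS\\ under Bandwidth Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Parter and Schwartzman showed that a maximal independent set (MIS) of an $n$-node network of diameter $D$ can be found deterministically in $O(D\log^2 n)$ rounds with $O(\log n)$-bit messages. This paper gives a short proof of their theorem.

The algorithm repeatedly selects the local minima of a hash function. Its analysis assigns a score to every edge. Each score is at least a positive constant in expectation, the total score is at most twice the number of deleted edges, and each score is a sum of two terms, one known to each endpoint. No classification of the nodes into golden, good or bad ones is needed.

The same lemma gives their $O(\log\Delta\log n)$ bound for the broadcast congested clique, where $\Delta$ is the maximum degree. It also gives the $O(\log\Delta)$ bound for the congested clique, which they proved for $\Delta=O(n^{1/3})$ and which Czumaj, Davies and Parter extended to all $\Delta$.
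\end{abstract}

\section{Introduction}

\subsection{Motivation}
Finding a maximal independent set is a basic symmetry-breaking task, and with randomness it is easy. Every node draws a random priority, the local minima join the set, and the process repeats on the nodes that are not yet dominated~\cite{Luby86}. A few lines show that half of the edges disappear in expectation in each phase~\cite{MRSZ11}.

Censor-Hillel, Parter and Schwartzman~\cite{CPS16} showed that in networks of small diameter one can do without randomness while keeping the messages short. Their theorem later combined with network decomposition to give polylogarithmic deterministic MIS algorithms with short messages in all networks~\cite{RG20,GGR21}. Its proof adapts Ghaffari's algorithm~\cite{Ghaffari16} to pairwise independence. It uses evolving marking probabilities, two kinds of golden phases with an estimator for each, Ghaffari's bound on the number of such phases, weights that grow exponentially with the age of a node, and a fractional charging argument across phases.

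The aim of this paper is a proof of the deterministic theorem that is close in length to the analysis of the randomized algorithm.

\subsection{Our Contribution}
\paragraph{The results.}
We give a new proof of the main theorem of~\cite{CPS16} in both of its forms (Theorems~1.4 and~1.2 there). Throughout, identifiers and messages have $O(\log n)$ bits.

\begin{theorem}\label{thm:congest}\ThmCongest\end{theorem}
\begin{theorem}\label{thm:broadcast}\ThmBroadcast\end{theorem}

The only outside result used for these two theorems is the construction of a BFS tree. As a by-product we obtain the following statement, which contains the other two MIS theorems of~\cite{CPS16} (Theorems~1.1 and~1.3 there). The MIS bound for unrestricted $\Delta$ is due to Czumaj, Davies and Parter~\cite{CDP20}.

\begin{theorem}\label{thm:clique}\ThmClique\end{theorem}

The spanner construction of~\cite{CPS16} is a separate result and is not treated here.

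\paragraph{The idea.}
We keep the local-minimum rule. Let $u$ and $v$ be adjacent nodes with degrees $d(u)\le d(v)$, and call a priority \emph{low} if it is below a threshold of order $1/d(v)$. Suppose that $u$ is low, and that no other neighbor of $u$ or of $v$ is low. Then $u$ joins the MIS, and we credit the edge $uv$ with the $d(v)$ edges deleted at $v$. By a union bound this happens with probability $\Omega(1/d(v))$, so every edge earns a constant in expectation. Every term of the union bound is known to $u$ or to $v$. The union bound itself can therefore serve as the estimator in a distributed search for a good seed.

\paragraph{What becomes simpler.}
None of the ingredients of~\cite{CPS16} listed above is used. The simplest earlier route that we know replaces them by the pairwise analysis of Luby's \emph{marking} algorithm~\cite{Luby86,Luby93}, as presented in~\cite[Section~3]{FGGKR23} and~\cite[Section~5.2]{GG23}. There, each node $u$ is marked with probability $\Theta(1/d(u))$, and three steps precede the inclusion--exclusion estimate. All three disappear here.
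\begin{enumerate}
\item That proof defines good nodes and shows that they touch a constant fraction of the edges. Here \emph{every} edge contributes a constant.
\item It selects for each good node a subset of neighbors whose marking probabilities add up to a number in a prescribed interval. Here the threshold belongs to the node being dominated, so the sum over its whole neighborhood is already small.
\item It resolves conflicts between marked nodes by their degrees. Here there is no marking stage, since strict local minima are never adjacent.
\end{enumerate}
What remains is one estimate, Lemma~\ref{lem:main}. Moreover, once a node knows the identifiers and degrees of its neighbors, it can evaluate its share of the estimator on all seeds without further communication. This is why Theorem~\ref{thm:clique} needs neither the collection of $2$-neighborhoods in~\cite{CPS16} nor the sparsification in~\cite{CDP20}.

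\subsection{Related Work}
\paragraph{Randomized MIS.}
The classical algorithms are due to Luby~\cite{Luby86} and to Alon, Babai and Itai~\cite{ABI86}, as is the idea of comparing the degrees at the two ends of an edge. Crediting the edges at $v$ to a neighbor $u$ that has the smallest priority in both neighborhoods is the argument of M\'etivier, Robson, Saheb-Djahromi and Zemmari~\cite{MRSZ11}, for fully independent priorities. Broder, Charikar, Frieze and Mitzenmacher~\cite{BCFM00} showed that pairwise independence suffices for a given element of a $k$-set to be the minimum with probability $\Omega(1/k)$. Lemma~\ref{lem:main} combines these two ideas in a form that splits between the endpoints of an edge. This combination, which we have not seen elsewhere, is the contribution of the paper.

\paragraph{Derandomization in parallel computing.}
Binary search over a pairwise independent sample space, guided by an inclusion--exclusion estimator, is Luby's method~\cite{Luby93}. Harris~\cite{Harris19} gave a symmetric estimator for the marking algorithm, in which attenuation factors take the place of the subsets in step~2 above. For its expectation he refers to Luby's argument.

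\paragraph{Deterministic MIS with short messages.}
Fixing a seed by global aggregation, one bit at a time or $\log n$ bits at a time in the clique, is taken from~\cite{CPS16}. The conference version~\cite{CPS17} has an $O(\log^2\Delta)$ bound for the congested clique. Czumaj et al.~\cite{CDP20} derandomize the local-minimum rule by way of good nodes and sparsification, and they use $O(\log\Delta)$-bit seeds when $\Delta$ is small. Local rounding gives $O(\log^2\Delta\log\log\Delta\log n)$ CONGEST rounds regardless of the diameter~\cite{FGGKR23}, a bound incomparable with Theorem~\ref{thm:congest}.

\section{Preliminaries and Notation}

\paragraph{The models.}
The input graph $G$ has $n\ge2$ nodes and degrees at most $\Delta$, where $\Delta$ is the larger of $2$ and the maximum degree. Nodes have distinct identifiers of $L=O(\log n)$ bits, know their incident edges, and send $O(\log n)$-bit messages in synchronous rounds. In CONGEST, messages travel along the edges of $G$. In the congested clique, any two nodes can communicate. The broadcast congested clique adds the restriction that a node sends the same message to everyone in a round.

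In a \emph{global sum}, each node holds an $O(\log n)$-bit integer and all nodes learn the total. This takes $O(1)$ rounds in either clique model. In CONGEST it takes $O(D)$ rounds on a rooted BFS tree, which is built once, deterministically, in $O(D)$ rounds~\cite{Peleg90,Peleg00}. Maxima are computed in the same way, so we assume that all nodes know $n$, $\Delta$ and $L$.

\paragraph{Priorities from a short seed.}
A \emph{priority family} assigns to each seed $s\in\{0,1\}^r$ a function $h=h_s$ from nodes to $[0,1)$, where $h_s(v)$ depends only on $s$ and $\ID(v)$. We require that for a uniformly random seed, all nodes $u\ne w$, and every power of two $\tau\in[\frac1{16\Delta},1]$,
\begin{equation}\label{eq:family}
\Pr[h(u)<\tau]=\tau
\qquad\text{and}\qquad
\Pr[h(u)<\tau\text{ and }h(w)<\tau]\le 2\tau^2 .
\end{equation}
The usual affine hash functions have this property, even without the factor $2$. For $q$ a power of two, fix a bijection $z\mapsto\langle z\rangle$ from the field $\F_q$ to $\{0,\frac1q,\dots,\frac{q-1}q\}$.

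\begin{lemma}\label{lem:affine}
There is a priority family with $r=O(\log n)$.
\end{lemma}
\begin{proof}
Let $q$ be the least power of two with $q\ge\max\{2^L,16\Delta\}$, and view identifiers as elements of $\F_q$. The seed is $(a,b)\in\F_q^2$, and $h(v)=\langle a\cdot\ID(v)+b\rangle$. For $x\ne y$, the map $(a,b)\mapsto(ax+b,ay+b)$ is a bijection of $\F_q^2$. Hence $h(u)$ and $h(w)$ are independent and uniform. Since $\tau q$ is an integer, the two probabilities in~\eqref{eq:family} are $\tau$ and $\tau^2$.
\end{proof}

\paragraph{Conditional expectations.}
We use this standard method in the following form.

\begin{lemma}\label{lem:search}
Let $r=O(\log n)$. Suppose each node $v$ knows a function $f_v:\{0,1\}^r\to\mathbb Z$ with $|f_v|\le n^{O(1)}$, and let $f=\sum_v f_v$. Using $r$ global sums, the nodes can agree on a seed $s$ with $f(s)\ge\E[f]$.
\end{lemma}
\begin{proof}
For a bit string $y$, let $F_v(y)$ be the sum of $f_v(s)$ over all seeds $s$ with prefix $y$. This is an $O(\log n)$-bit integer known to $v$. Starting from the empty prefix $y$, the nodes compute $\sum_v\bigl(F_v(y1)-F_v(y0)\bigr)$, and append $1$ to $y$ if the result is positive and $0$ otherwise. The average of $f$ over the seeds with prefix $y$ never decreases. After $r$ steps, one seed is left.
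\end{proof}

\section{Deterministic MIS}

The algorithm repeats the phase below until all nodes are deleted. Within a phase, the neighborhood $N(v)$, the degree $d(v)$ and the number of edges $m$ refer to the graph induced by the nodes that remain at its start. Deleted nodes still take part in global sums.

\begin{framed}
\noindent\textbf{One phase}
\begin{enumerate}
\item Every remaining node tells its neighbors its identifier, and then its degree.
\item Using Lemma~\ref{lem:search}, the nodes agree on a seed $s$ with $\Psi(s)\ge\E[\Psi]$, where $\Psi$ is the sum of the scores~\eqref{eq:score} below.
\item Every remaining node $u$ with $h_s(u)<h_s(w)$ for all $w\in N(u)$ joins the MIS and announces this. These nodes and their neighbors are deleted.
\end{enumerate}
\end{framed}

Whatever seeds are chosen, two neighbors never both join, and a node is deleted only if it or one of its neighbors joins. Once no edges remain, all remaining nodes join in the next phase, and the output is an MIS. So it suffices to show that the edges disappear quickly.

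\subsection{The estimator}
An \emph{arc} is an ordered pair $(u,v)$ of adjacent remaining nodes with $d(u)\le d(v)$. Every edge gives at least one arc. For each $v$ with $d(v)\geq1$, let $\tau_v$ be the power of two with
\[
\tfrac1{16}<d(v)\,\tau_v\le\tfrac18 ,
\]
and let $X_v(w)$ be the indicator of $h(w)<\tau_v$. The \emph{score} of an arc $(u,v)$ is
\begin{equation}\label{eq:score}
\psi_{uv}=d(v)\,X_v(u)\Bigl(1-\sum_{w\in N(u)}X_v(w)-\sum_{w\in N(v)\setminus\{u\}}X_v(w)\Bigr),
\end{equation}
and $\Psi$ is the sum of the scores of all arcs. Both are functions of the seed.

\begin{lemma}\label{lem:main}
For any priority family, the following hold.
\begin{enumerate}
\item[(a)] For every seed $s$, Step~3 deletes at least $\Psi(s)/2$ edges.
\item[(b)] $\E[\Psi]\ge m/32$.
\item[(c)] $\Psi=\sum_v f_v$, where $f_v$ is an integer function of the seed, $|f_v|\le2\Delta^3$, and $v$ knows $f_v$ after Step~1.
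\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\psi_{uv}>0$, then $X_v(u)=1$, both sums in~\eqref{eq:score} vanish, and $\psi_{uv}=d(v)$. Since the first sum vanishes, $h(u)<\tau_v\le h(w)$ for all $w\in N(u)$, so $u$ joins and $v$ is deleted. Since the second vanishes, every other arc $(u',v)$ has $X_v(u')=0$ and thus score $0$. Hence $\Psi\le\sum_{v\text{ deleted}}d(v)$, which is at most twice the number of deleted edges.

(b) The two sums in~\eqref{eq:score} have at most $d(u)+d(v)\le 2d(v)$ terms together, all with $w\ne u$. By~\eqref{eq:family},
\[
\E[\psi_{uv}]\;\ge\; d(v)\bigl(\tau_v-2d(v)\cdot2\tau_v^2\bigr)
\;=\;d(v)\tau_v\bigl(1-4d(v)\tau_v\bigr)\;\ge\;\tfrac1{16}\cdot\tfrac12 .
\]
There are at least $m$ arcs.

(c) Split the score as
\[
\psi_{uv}=\underbrace{d(v)X_v(u)\Bigl(1-\sum_{w\in N(u)}X_v(w)\Bigr)}_{\text{share of }u}
\;+\;\underbrace{d(v)X_v(u)\Bigl(-\sum_{w\in N(v)\setminus\{u\}}X_v(w)\Bigr)}_{\text{share of }v}.
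\]
Both endpoints know $d(v)$, hence $\tau_v$, and each knows the identifiers of its own neighbors. So each can evaluate its share on every seed. Let $f_x$ be the sum of the shares of node $x$, or $0$ if it has none. A node has at most $2\Delta$ shares, each of absolute value at most $\Delta^2$.
\end{proof}

\begin{corollary}\label{cor:phases}
Given a priority family with $r=O(\log n)$, each phase takes $r$ global sums and $O(1)$ further rounds, and deletes at least $m/64$ edges. The algorithm finds an MIS in $O(\log n)$ phases.
\end{corollary}
\begin{proof}
By part~(c), Lemma~\ref{lem:search} applies in Step~2. By~(b) and~(a), the chosen seed deletes at least $m/64$ edges. After $k$ phases, fewer than $n^2e^{-k/64}$ edges remain, so none remain when $k\ge128\ln n$.
\end{proof}

\subsection{An $O(D\log^2 n)$-round algorithm for CONGEST}
\begin{restated}{thm:congest}\ThmCongest\end{restated}
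\begin{proof}
Apply Corollary~\ref{cor:phases} with the family of Lemma~\ref{lem:affine}. There are $O(\log n)$ phases, each uses $O(\log n)$ global sums, and each sum takes $O(D)$ rounds.
\end{proof}

\subsection{An $O(\log\Delta\log n)$-round algorithm for the broadcast congested clique}
The proof in~\cite{CPS16} stops after $O(\log\Delta)$ phases and sends the remaining edges to a leader by Lenzen's routing scheme~\cite{Lenzen13}. That scheme sends different messages on different links, which the broadcast model does not allow. We instead run all $O(\log n)$ phases and shorten the seed, using standard polynomial fingerprints of the identifiers.

\begin{lemma}\label{lem:short}
There is a priority family with $r=O(\log\Delta+\log L)$.
\end{lemma}
\begin{proof}
Let $q$ be the least power of two with $q\ge16\Delta L$. Let $P_v$ be the polynomial over $\F_q$ of degree less than $L$ whose coefficients are the bits of $\ID(v)$. The seed is $(a,b,c)\in\F_q^3$, and $h(v)=\langle aP_v(c)+b\rangle$. This value is uniform because $b$ is, which gives the first part of~\eqref{eq:family}.

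For $u\ne w$, the nonzero polynomial $P_u-P_w$ has fewer than $L$ roots, so $c$ is a root with probability at most $L/q\le\tau$. Given $c$, the probability that both $h(u)$ and $h(w)$ are below $\tau$ is $\tau$ if $c$ is a root, and otherwise it is $\tau^2$, as in Lemma~\ref{lem:affine}. In total it is at most $\tau\cdot\tau+\tau^2$.
\end{proof}

\begin{restated}{thm:broadcast}\ThmBroadcast\end{restated}
\begin{proof}
If $\Delta<L$, all nodes broadcast their lists of neighbors in $O(\Delta)=O(\log n)$ rounds, and each computes the greedy MIS in order of identifiers. Otherwise Lemma~\ref{lem:short} gives $r=O(\log\Delta)$. Steps~1 and~3 and each global sum take $O(1)$ broadcast rounds, so Corollary~\ref{cor:phases} gives the bound.
\end{proof}

\subsection{An $O(\log\Delta)$-round algorithm for the congested clique}
\begin{restated}{thm:clique}\ThmClique\end{restated}
\begin{proof}
Number the nodes $1,\dots,n$ in order of identifiers. Use the family of Lemma~\ref{lem:affine}, and in Lemma~\ref{lem:search} extend the prefix by $\lfloor\log_2n\rfloor$ bits at a time, or fewer in the last step. There are at most $n$ extensions $y_1,y_2,\dots$. Each node $v$ sends $F_v(y_j)$ to node $j$, node $j$ broadcasts $\sum_vF_v(y_j)$, and all nodes adopt the first extension with the largest total. Again the average never decreases, and a phase now takes $O(1)$ rounds.

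Initially there are at most $n\Delta$ edges, so after $\lceil64\ln\Delta\rceil$ phases at most $n$ remain. Each node announces whether it remains, and then the number of remaining edges of which it is the smaller endpoint. From these counts the nodes give the remaining edges distinct numbers in $\{1,\dots,n\}$. Edge $j$ is sent to node $j$, which broadcasts it. Now everyone knows the remaining graph and completes the MIS greedily in order of identifiers.

For coloring we use the standard reduction~\cite{Luby86}. Let $G'$ have nodes $(v,i)$ for $0\le i\le\Delta$. The copies of each $v$ form a clique, and $(u,i)$ is adjacent to $(v,i)$ whenever $uv$ is an edge of $G$. An MIS of $G'$ contains at most one copy of each node. It contains exactly one, since the neighbors of $v$ dominate at most $\Delta$ of its copies. It therefore defines a proper coloring.

We run the algorithm on $G'$, with each $v$ simulating its copies and adding up their shares. Since $G'$ has $O(n\Delta^2)$ edges, $O(\log\Delta)$ phases leave at most $n$ of them. These are broadcast and handled greedily as above, and remaining isolated copies join. In an exchange between neighbors in $G'$, each node of $G$ sends and receives $O(\Delta^2)=O(n)$ messages. Lenzen's theorem~\cite{Lenzen13} states that if every node is the source and the destination of $O(n)$ messages of $O(\log n)$ bits, then all of them can be delivered deterministically in $O(1)$ congested clique rounds. So each phase still takes $O(1)$ rounds.
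\end{proof}

\section{Discussion}
A phase uses the network only to exchange identifiers, degrees and decisions between neighbors, and to compute global sums. Local computation is polynomial, because there are $n^{O(1)}$ seeds. All scores are integers, so no rounding errors need to be controlled. Using Lemma~\ref{lem:short} in place of Lemma~\ref{lem:affine} sharpens Theorem~\ref{thm:congest} to $O(D\log n\,(\log\Delta+\log\log n))$ rounds.

The estimator $\Psi$ is a sum of terms that each involve at most two priorities. It would be interesting to know whether it can also simplify the algorithms based on local rounding~\cite{FGGKR23,GG23}, which use the marking analysis.

\end{document}
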